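# Exact maps from clumpy data: counts in cells control the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A map interpolated from measurements at random positions has two sources of noise, the measurement errors and the positions themselves. We ask when the second can be removed completely, without bias, for all fields with wave vectors in a compact set $S$, and at what cost in the first. We treat correlated positions in any dimension, assuming only that the $m$-point correlation functions are bounded by $\lambda^m$. The cost is controlled, from above and from below, by the probability that a large cell holds fewer points than the Nyquist number. In particular, with probability one, Landau's density condition, taken with strict inequality, is sufficient for exact interpolation from *every* subset of a Poisson process. For lognormal clustering with correlation function of order $r^{-\gamma}$ we find a transition at $\gamma=1$. If $\gamma>1$, any mean density above the Nyquist density gives finite noise. If $\gamma<1$, no density does.

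## 1. Introduction

Continuous fields are often mapped from measurements at places that the observer did not pick. Extinction is known only toward background stars, and gravitational shear only at background galaxies. Such sources are clustered, and they are thinned by masks, blending and selection cuts in ways that are hard to model. One would like to know how good a map a catalogue can support, and which property of the catalogue decides this.

Lombardi & Schneider (2001, 2002, 2003) approached the question by averaging over the positions. They obtained the mean and the covariance of the moving-weights interpolator on a Poisson process, allowing in the last paper for a finite field and a non-uniform density. Lombardi (2002) extended the formalism to general linear interpolators,
$$\tilde f(\theta)=\sum_i w_i(\theta)\,\hat f_i .\tag{1}$$
Here $\hat f_i$ is a measurement of $f(\theta_i)$, and the weights are measurable functions of $\theta\in\mathbb R^d$ and of the configuration $\xi=\{\theta_i\}$. Besides being biased by the smoothing, such a map has variance $T_{\rm P}+T_\sigma$, where
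$$T_{\rm P}=\operatorname{Var}\sum_i w_i f(\theta_i),\qquad T_\sigma=\mathbb E\sum_i|w_i|^2\sigma^2(\theta_i)\tag{2}$$
are the Poisson noise and the measurement noise.

For moving weights, $T_{\rm P}$ vanishes when $f$ is constant. We ask for much more. Let $S\subset\mathbb R^d$ be a compact set of wave vectors with volume $|S|>0$, and write $e_k(x)=\mathrm e^{2\pi\mathrm i k\cdot x}$. We call an interpolator *exact* if, for each $\theta$, almost surely
$$\|w(\theta)\|_1=\sum_i|w_i(\theta)|<\infty,\qquad \sum_i w_i(\theta)e_k(\theta_i)=e_k(\theta)\quad\text{for all }k\in S.\tag{3}$$
Equivalently, it has neither bias nor Poisson noise on any superposition of these waves. The weights need not be positive or real; if $S=-S$, their real parts are also exact. The only remaining error is $T_\sigma$.

Landau (1967) proved that a set allowing stable recovery of such fields has lower density at least $|S|$, the Nyquist density. For separated points on the line and $S$ an interval, any larger density suffices (Beurling 1989). In higher dimensions no density suffices in general, although special sets are known for which density is the only constraint (Olevskii & Ulanovskii 2008; Matei & Meyer 2010).

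Random samples on the line were studied by Beutler (1966) and Seip & Ulanovskii (1996). Bass & Gröchenig (2010, 2013) showed that a homogeneous Poisson process is almost surely not a set of stable sampling, and obtained positive results for fields concentrated in a cube, at large oversampling. Severe noise amplification has also been found in finite Fourier models with random nodes (Tucci & Whiting 2012; Haikin & Zamir 2016; Xu & Shen 2026). To our knowledge, none of this work controls the noise for clustered or arbitrarily selected positions.

We make two hypotheses.

1. Given the positions, the errors are uncorrelated and have mean zero. Their variance $\sigma^2(\theta)$ lies between two positive constants, so that $T_\sigma$ is comparable to $\mathbb E\|w\|_2^2$.
2. The $m$-point correlation functions of $\xi$ are bounded by $\lambda^m$ for some $\lambda$. That is, for all $m$ and all measurable $\Phi\ge0$,
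$$\mathbb E\sum_{i_1,\dots,i_m\ \text{distinct}}\Phi(\theta_{i_1},\dots,\theta_{i_m})\le\lambda^m\int\Phi .\tag{4}$$

Condition (4) is known in statistical mechanics as a Ruelle bound. It holds for Poisson processes whose density, fixed or random, is bounded. It is inherited by any subset, however chosen. We assume neither homogeneity nor decay of correlations, and we shall handle unbounded densities by truncation.

Let $N(Q)$ be the number of locations in $Q$. Our results are expressed through the counts-in-cells function
$$F(n,L)=\sup_Q\ \mathbb P\bigl[N(Q)<nL^d\bigr],\tag{5}$$
where $Q$ runs over the cubes of side $L$. We show three things.

(*i*) Outside an extremely unlikely event, every set of locations that exceeds the Nyquist count in the cells of a coarse grid satisfies a sampling inequality (Theorem 1).

(*ii*) The probability that the best exact weights are larger than $\mathrm e^u$ is bounded on both sides by $F(n,L)$, with $n$ on either side of $|S|$ and $L$ of order $u$, up to explicit error terms (Theorem 2).

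(*iii*) For power-law clustering, the slope of the correlation function decides whether the noise is finite (Theorem 3).

Section 2 proves (*i*) and (*ii*). Section 3 derives their consequences, including (*iii*), and Sect. 4 concludes. Three analytic lemmas are proved in Appendix A.

## 2. Main results

### 2.1. Band-limited fields

Let $H_S$ be the space of square-integrable functions with spectrum in $S$, with norm $\|\cdot\|$. For each $x$ there is $u_x\in H_S$ with $f(x)=\langle f,u_x\rangle$ and $\|u_x\|^2=|S|$. Integrating (3) over $k$ shows that exact weights reproduce every $f\in H_S$.

For a finite-dimensional subspace $W\subset H_S$, put
$$K_W(x)=\max\{|f(x)|^2: f\in W,\ \|f\|=1\}.$$
This is the sum of $|f_l(x)|^2$ over an orthonormal basis of $W$. Hence $K_W\le|S|$ and $\int K_W=\dim W$.

Cubes are half-open and parallel to the axes, and $B_\delta$ is the closed ball of radius $\delta$ about the origin. Positive constants $c,C$ may change from line to line, but never depend on the size or position of a cube. In the negative results (Lemma 3b and its consequences) we also assume that the boundary of $S$ has zero volume.

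We use three facts of classical type.

**Lemma 1.** *There is $b=b(S)>0$, and for each $\beta\in(0,1)$ there is $\alpha=\alpha(\beta,d)>0$, with the following property. Let $f\in H_S$ satisfy $|f|\le1$ everywhere, and $|f|\le\tau\le1$ on at least a fraction $\beta$ of a cube of side $R$. Then $|f|\le \mathrm e^{bR}\tau^\alpha$ on the whole cube.*

**Lemma 2.** *For each $\delta>0$ there is $c>0$ such that, for all large $L$, some function $\phi_L$ with spectrum in $B_\delta$ satisfies $0\le\phi_L\le1=\phi_L(0)$ and*
$$\phi_L(x)\le \exp\bigl(-cL-|x|^{2/3}\bigr)\qquad\text{for }|x|\ge\delta L .$$

**Lemma 3.** *Fix $n\neq|S|$. There is $c>0$ such that the following holds for every cube $\Delta$ of large side $R$ and centre $x_\Delta$.*

*(a) If $n>|S|$, there is a subspace $V\subset H_S$ with $\dim V\le nR^d$ and $\operatorname{dist}(u_x,V)\le\mathrm e^{-cR}$ for all $x\in\Delta$.*

*(b) If $n<|S|$, there is a finite-dimensional subspace $V\subset H_S$ with $\dim V\ge nR^d$ and $K_V(x)\le \mathrm e^{-2cR}(1+|x-x_\Delta|)^{-2d-2}$ for all $x\notin\Delta$.*

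### 2.2. Coincidences are rare

Condition (4) enters the positive results only through the next lemma. It says that no subset of the locations can single out a small region in which many of the others fall. The union bound is the one used for sample compression by Littlestone & Warmuth (1986).

**Lemma 4.** *Assume (4), and let $\eta,A>0$. There is $\beta\in(0,1)$ with the following property. Let $Q$ be a cube of side $L$. To each finite $Y\subset Q$ assign, measurably, a set $E(Y)\subset Q$ of volume at most $\beta L^d$. Then, with probability at least $1-\mathrm e^{-AL^d}$, there is no $Y\subset\xi\cap Q$ for which $E(Y)$ contains at least $\eta L^d$ points of $\xi\setminus Y$.*

*Proof.* Let $m=\lceil\eta L^d\rceil$ and take $\beta<\eta/(\mathrm e\lambda)$. Count the pairs of disjoint sets $Y,Y'\subset\xi\cap Q$ with $\#Y'=m$ and $Y'\subset E(Y)$. By (4), their expected number is at most
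$$\sum_{l\ge0}\frac{(\lambda L^d)^l}{l!}\,\frac{(\lambda\beta L^d)^m}{m!}\le \mathrm e^{\lambda L^d}\Bigl(\frac{\mathrm e\lambda\beta}{\eta}\Bigr)^{\eta L^d}.$$
This is below $\mathrm e^{-AL^d}$ if $\beta$ is small. ∎

### 2.3. Redundant measurements

For a finite set $Y$ and a parameter $\varepsilon>0$, define
$$D_Y(x)=\sup_{0\ne f\in H_S}\frac{|f(x)|^2}{\|f\|^2+\varepsilon^{-1}\sum_{y\in Y}|f(y)|^2}.\tag{6}$$
This is the variance left at $x$ after a Gaussian field with flat spectrum on $S$ has been measured on $Y$ with error variance $\varepsilon$. It is at most $|S|$, decreases as $Y$ grows, and is continuous in $x$ and in the points of $Y$.

Let $\Gamma_Y$ be the Gram matrix of the vectors $u_y$, $y\in Y$, and let $\mathbf u$ be the vector of their inner products with $u_x$. The Woodbury identity gives $D_Y(x)=|S|-\mathbf u^*(\Gamma_Y+\varepsilon)^{-1}\mathbf u$. Taking a Schur complement, for $x\notin Y$,
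$$\det(\Gamma_{Y\cup\{x\}}+\varepsilon)=\bigl(\varepsilon+D_Y(x)\bigr)\det(\Gamma_Y+\varepsilon).\tag{7}$$

Call a sequence $y_1,y_2,\dots$ *$\tau$-independent* if $D_{\{y_1,\dots,y_{l-1}\}}(y_l)>\tau$ for every $l$. By monotonicity, its subsequences are also $\tau$-independent. The next lemma is a dimension count in the manner of Landau (1967) and Nitzan & Olevskii (2012).

**Lemma 5.** *For each $n>|S|$ there is $c_0>0$ such that, if $R$ is large and $\varepsilon\le\mathrm e^{-R}$, every $\mathrm e^{-c_0R}$-independent sequence in a cube of side $R$ has fewer than $nR^d$ terms.*

*Proof.* Choose $n'\in(|S|,n)$ and apply Lemma 3a to $n'$, with a constant $c\le1/2$. Consider a $\tau$-independent sequence $Y$ of $m=\lceil nR^d\rceil$ points in the cube. By (7), $\det(\Gamma_Y+\varepsilon)\ge\tau^m$.

All eigenvalues of $\Gamma_Y$ are at most $m|S|$. By Lemma 3a, $\Gamma_Y$ is within $m\mathrm e^{-2cR}$ in norm of a matrix of rank at most $n'R^d$. So all but $n'R^d$ of its eigenvalues are at most $m\mathrm e^{-2cR}$. It follows that
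$$\tau\le CR^d\exp[-2c(1-n'/n)R].$$
For large $R$ this excludes $\tau=\mathrm e^{-c_0R}$ with $c_0=c(1-n'/n)$. ∎

Divide a cube $Q$ of side $L$ into $M^d$ equal cells. We say that a set $X\subset Q$ is *$(n,M)$-filling* if each cell contains at least $n(L/M)^d$ of its points. Nothing is required of their arrangement inside the cells.

**Proposition 6.** *Assume (4). Let $n>|S|$ and $\eta,\kappa,A>0$. There is an integer $M$ such that the following holds for every cube $Q$ of large side $L$, with $\varepsilon=\mathrm e^{-\kappa L}$. Outside an event of probability at most $\mathrm e^{-AL^d}$, every $(n,M)$-filling set $X\subset\xi\cap Q$ satisfies*
$$\int_Q D_X(x)\,\mathrm dx\le\eta L^d .\tag{8}$$

The idea is that points in excess of the Nyquist number lie where the other points already determine the field. By Lemma 4 this region cannot be small, and by Lemma 1 the field is then determined around it. To make the two estimates meet, we need a range of precisions over which few points are informative. The pigeonhole principle supplies one.

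*Proof.* **Parameters.** We choose the following in order.

- Put $n'=(n+|S|)/2$, and take $c_0$ from Lemma 5 for $n'$.
- Put $\eta_1=\eta(n-n')/(4|S|)$.
- Take $\beta$ from Lemma 4 for $\eta_1$ and $A+1$, and then $\alpha$ from Lemma 1.
- Choose integers $J\ge n'/\eta_1$ and $q\ge2$ with $\alpha c_0q\ge 2b+1$.
- Let $M$ be a power of $q$ with $q^J/M\le\min(\kappa,1)$.

For $0\le j\le J$ set
$$R_j=q^jL/M,\qquad \tau_j=\mathrm e^{-c_0R_j}.$$
Then $\varepsilon\le\mathrm e^{-R_j}$. The *$j$-cells* are the cubes of side $R_j$ that partition $Q$. Each is a union of $0$-cells.

**The exceptional event.** For a finite set $Y\subset Q$ and $j<J$, let
$$G_j(Y)=\{x\in Q: D_Y(x)\le\tau_{j+1}\}.$$
Call a $j$-cell *thin* if $G_j(Y)$ occupies less than a fraction $\beta$ of it. Let $E_j(Y)$ be the part of $G_j(Y)$ lying in thin cells; its volume is at most $\beta L^d$.

Apply Lemma 4 to each of these $J$ assignments. Outside an event of probability at most $J\mathrm e^{-(A+1)L^d}\le\mathrm e^{-AL^d}$,
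$$\#\bigl[(\xi\setminus Y)\cap E_j(Y)\bigr]<\eta_1L^d\qquad\text{for all }Y\subset\xi\cap Q\text{ and }j<J.\tag{9}$$
The rest of the argument is deterministic.

**Choice of a scale.** Let $X$ be filling. We select points greedily, as in De Marchi et al. (2005). Start from $Y_{-1}=\emptyset$. To obtain $Y_j$ from $Y_{j-1}$, add unused points of $X$ at which the current function $D$ exceeds $\tau_j$, one at a time, until none is left.

Then $D_{Y_j}\le\tau_j$ on $X\setminus Y_j$. Since the thresholds decrease, $Y_j$ is $\tau_j$-independent. By Lemma 5, each $j$-cell contains at most $n'R_j^d$ points of $Y_j$. It therefore contains at least $(n-n')R_j^d$ points of $X\setminus Y_j$.

In particular $\#Y_J\le n'L^d$, so for some $j\in\{0,\dots,J-1\}$,
$$\#(Y_{j+1}\setminus Y_j)\le n'L^d/J\le\eta_1L^d.\tag{10}$$
Fix this $j$ and put $Y=Y_{j+1}$.

**Thin cells.** A point of $X\setminus Y_j$ in a thin $j$-cell belongs either to $Y\setminus Y_j$ or to $(\xi\setminus Y)\cap E_j(Y)$. By (9) and (10), the thin cells have total volume at most $2\eta_1L^d/(n-n')$. They contribute at most $\eta L^d/2$ to $\int_QD_Y$.

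**The other cells.** Let $f$ make the denominator of (6) equal to one. Then $|f|^2\le|S|$ everywhere and $|f|^2\le\tau_{j+1}$ on $G_j(Y)$. On a cell that is not thin, Lemma 1 gives
$$|f|^2\le|S|\,\mathrm e^{2bR_j}(\tau_{j+1}/|S|)^\alpha\le C\mathrm e^{-R_j}\le C\mathrm e^{-L/M}.$$
Hence $D_Y\le\eta/2$ there for large $L$. Since $D_X\le D_Y$, this proves (8). ∎

### 2.4. Finite fields

Proposition 6 controls the field on most of $Q$. To control it everywhere, we show that a single poorly measured function would generate of order $L^d$ independent ones, at the price of a slightly larger spectrum. Put
$$\mathcal E(f)=\sum_{x\in X}|f(x)|^2+\int_{\mathbb R^d\setminus Q}|f|^2 .$$

**Theorem 1.** *Assume (4). Let $n>|S|$ and $\kappa,A>0$. There is an integer $M$ such that the following holds for every cube $Q$ of large side $L$. Outside an event of probability at most $\mathrm e^{-AL^d}$, every $(n,M)$-filling set $X\subset\xi\cap Q$ satisfies*
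$$\|f\|^2\le\mathrm e^{\kappa L}\,\mathcal E(f)\qquad\text{for all }f\in H_S.\tag{11}$$

*Proof.* Choose $\delta>0$ so that $S'=S+[-\delta/2,\delta/2]^d$ has volume less than $n$. Take $b$ and $\alpha$ from Lemma 1 for $S$ and $\beta=1/2$, and put $\kappa'=\alpha\kappa/(16b)$. Apply Proposition 6 to $S'$, with $\varepsilon=\mathrm e^{-\kappa L/2}$ and $\eta=(\delta\kappa')^d/9$. We show that (8) implies (11).

Suppose that $f$ violates (11). Normalize it so that $\max|f|=|f(x_0)|=1$. Since $\|f\|^2\le L^d+\mathcal E(f)$, for large $L$ we have
$$\mathcal E(f)\le2L^d\mathrm e^{-\kappa L}.$$

Put $\tau=\mathrm e^{-\kappa L/8}$, and consider the cube of side $\kappa'L$ centred at $x_0$. We have $|f|>\tau$ on at least half of it, for otherwise Lemma 1 would give $1\le\mathrm e^{b\kappa'L}\tau^\alpha=\mathrm e^{-b\kappa'L}$. Averaging over translations, we find a translate of the lattice $\delta^{-1}\mathbb Z^d$ with at least $\frac12(\delta\kappa'L)^d$ points in this cube at which $|f|>\tau$. Let $\Lambda$ be the set of these points. Also $\#\Lambda\le CL^d$.

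With $\operatorname{sinc}t=(\sin t)/t$, consider the functions
$$h=fp,\qquad p(x)=\sum_{z\in\Lambda}p_z\prod_{l=1}^d\operatorname{sinc}\bigl(\pi\delta(x_l-z_l)\bigr).$$
They belong to $H_{S'}$. We have $p(z)=p_z$ on $\Lambda$, and $|p|^2\le\sum|p_z|^2$ everywhere. Therefore
$$\tau^2\sum|p_z|^2\le\sum_{z\in\Lambda}|h(z)|^2\le CL^d\|h\|^2 .$$
So these functions form a space $W$ of dimension $\#\Lambda$, and for large $L$,
$$\mathcal E(h)\le\mathcal E(f)\sum|p_z|^2\le CL^{2d}\mathrm e^{-3\kappa L/4}\|h\|^2\le\varepsilon\|h\|^2 .$$

By (6), this gives $K_W\le2D_X$. It also shows that every $h\in W$ has at least half of its squared norm in $Q$. Thus
$$\int_QD_X\ge\tfrac12\int_QK_W\ge\tfrac14\dim W\ge\tfrac18(\delta\kappa')^dL^d,$$
which contradicts (8). ∎

### 2.5. Construction of the weights

The construction in this subsection is deterministic. Fix $n>|S|$, and choose $\delta\le1/4$ so that $S_1=S+B_\delta$ has volume less than $n$. Let $c$ be the constant of Lemma 2, and put $\kappa=\min(c,1)/2$.

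Let $L_*$ be a large constant. Call an integer $L\ge L_*$ *good at* $j\in\mathbb Z^d$ if the cube $Q$ of side $L$ centred at $j$ contains a set $X$ of at most $2nL^d$ locations for which (11) holds on $H_{S_1}$. Let $L_j$ be the smallest good scale, and take the lexicographically first such $X$. Write $L(\theta)=L_j$ for $\theta\in j+[-\frac12,\frac12)^d$.

Fix such a $\theta$, with $L=L_j$. The form $\mathcal E$ defines an operator $\mathsf E\ge\mathrm e^{-\kappa L}$ on $H_{S_1}$. The function $v=\mathsf E^{-1}u_\theta$ satisfies $|v|\le|S_1|\mathrm e^{\kappa L}$, and for all $h\in H_{S_1}$,
$$h(\theta)=\sum_{x\in X}h(x)\overline{v(x)}+\int_{\mathbb R^d\setminus Q}h\,\bar v .$$
Taking $h=e_k\,\phi_L(\cdot-\theta)$ with $k\in S$, we obtain
$$e_k(\theta)=\sum_ia_i(\theta)e_k(\theta_i)+\int r(\theta,y)e_k(y)\,\mathrm dy .\tag{12}$$
Here $a_i$ and $r$ are the values of $\bar v\,\phi_L(\cdot-\theta)$ on $X$ and outside $Q$, respectively, and vanish elsewhere. They do not depend on $k$.

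By Lemma 2, $|r(\theta,y)|\le|S_1|\exp(-cL/2-|y-\theta|^{2/3})$. Thus the first term of (12) is an interpolator that uses only data in $Q$ and has exponentially small bias. If $L_*$ is large enough, then
$$\sum_i|a_i(\theta)|\le\mathrm e^{L(\theta)},\qquad\int|r(\theta,y)|\,\mathrm e^{|y-\theta|^{1/2}}\mathrm dy\le\tfrac12 .\tag{13}$$

We remove the bias by iteration. Define
$$\mathcal L(\theta)=\sup_y\bigl[L(y)-|y-\theta|^{1/2}\bigr].$$
Since $\mathcal L(y)\le\mathcal L(\theta)+|y-\theta|^{1/2}$, this function is finite everywhere if it is finite at one point. Suppose that it is, and let $\mathsf r$ be the integral operator with kernel $r$. By (13),
$$\int|r(\theta,y)|\,\mathrm e^{\mathcal L(y)}\mathrm dy\le\tfrac12\mathrm e^{\mathcal L(\theta)} .$$
Hence the following series converge absolutely, with the stated bound:
$$w_i=\sum_{m\ge0}\mathsf r^ma_i,\qquad\|w(\theta)\|_1\le2\mathrm e^{\mathcal L(\theta)}.\tag{14}$$
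Substituting (12) into itself $m$ times leaves a remainder of modulus at most $2^{-m}$. The weights (14) therefore satisfy (3) at every $\theta$. They are functions of the observed positions alone.

### 2.6. Undersampled regions

For a cube $Q$ with centre $x_Q$, put
$$\Sigma_Q=\sum_i(1+|\theta_i-x_Q|)^{-2d-2}.$$

**Lemma 7.** *For each $n<|S|$ there are $c_1,c_2>0$ with the following property. Let $Q$ have large side $L$, and suppose that the event*
$$\mathcal A_Q=\{N(Q)<nL^d,\ \Sigma_Q\le\mathrm e^{c_1L}\}$$
*occurs. Then, for all $\theta$ in a subset of $Q$ of volume at least $c_2L^d$, some $h\in H_S$ satisfies*
$$\|h\|=1,\qquad|h(\theta)|^2\ge c_2,\qquad\sum_i|h(\theta_i)|^2\le\mathrm e^{-c_1L}.\tag{15}$$

*Proof.* Choose $n'\in(n,|S|)$, and take $V$ and $c_1=c$ from Lemma 3b for $n'$. The subspace $W\subset V$ of functions vanishing on $\xi\cap Q$ has dimension at least $(n'-n)L^d$. Its unit vectors satisfy the last inequality in (15).

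For large $L$ we have $\int_QK_W\ge(n'-n)L^d-1$. Since $K_W\le|S|$, it follows that $K_W\ge(n'-n)/2$ on a fixed fraction of $Q$. ∎

Exact weights reproduce $h$. By the Cauchy–Schwarz inequality, (15) then forces $\|w(\theta)\|_2>\mathrm e^{c_1L/3}$ for large $L$. Averaging over $\theta\in Q$ and over $\xi$, we find that every exact interpolator, for any point process, satisfies
$$\sup_\theta\mathbb P\bigl[\|w(\theta)\|_2>\mathrm e^{c_1L/3}\bigr]\ge c_2\,\mathbb P(\mathcal A_Q).\tag{16}$$

### 2.7. Final solution

We can now collect the two bounds. Recall that $\|w\|_2\le\|w\|_1$.

**Theorem 2.** *(a) Let $n>|S|$. Suppose that $\xi$ contains a process, possibly $\xi$ itself, that satisfies (4) and whose counts-in-cells function obeys $F(n,L)=O(L^{-2d-1})$. Then there is an exact interpolator with the following property. For every $A>0$ there are $M$ and $C$ such that, for all large integers $u$,*
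$$\sup_\theta\mathbb P\bigl[\|w(\theta)\|_1>2\mathrm e^u\bigr]\le C\sum_{L\ge u}L^{2d-1}\Bigl[F(n,L/M)+\mathrm e^{-AL^d}\Bigr].\tag{17}$$

*(b) Let $n<|S|$, and suppose that $\xi$ satisfies (4). There is $c>0$ such that, for every exact interpolator and all large $L$,*
$$\sup_\theta\mathbb P\bigl[\|w(\theta)\|_2>\mathrm e^{cL}\bigr]\ge c\,F(n,L)-\exp(-\mathrm e^{cL}).\tag{18}$$

*Proof.* (a) Apply Theorem 1 to the contained process, with the set $S_1$ and the constant $\kappa$ of Sect. 2.5. If each of the $M^d$ cells holds at least $n(L/M)^d$ points, we can choose a filling set with at most $2nL^d$ points. Thus a large scale $L$ fails to be good at a given $j$ with probability at most
$$\pi_L=M^dF(n,L/M)+\mathrm e^{-AL^d}.$$

At most $C(1+m)^{2d-1}$ unit cubes lie at a distance between $m^2$ and $(m+1)^2$ from $\theta$. If $\mathcal L(\theta)>u$, then for some $m\ge0$ the scale $u+m$ is not good at one of them. Hence
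$$\mathbb P[\mathcal L(\theta)>u]\le C\sum_{m\ge0}(1+m)^{2d-1}\pi_{u+m}.$$
The right-hand side tends to zero as $u\to\infty$. So $\mathcal L$ is almost surely finite, and (14) gives (17). The weights themselves do not depend on $A$ or $M$.

(b) Put $s(x)=(1+|x-x_Q|)^{-2d-2}$. Expanding $\mathrm e^{\Sigma_Q}=\prod_i[1+(\mathrm e^{s(\theta_i)}-1)]$ and using (4) gives
$$\mathbb E\,\mathrm e^{\Sigma_Q}\le\exp\Bigl[\lambda\int(\mathrm e^s-1)\Bigr]=C.$$
Therefore $\mathbb P(\mathcal A_Q)\ge\mathbb P[N(Q)<nL^d]-C\exp(-\mathrm e^{c_1L})$. Now take the supremum over $Q$ in (16). ∎

## 3. Properties

### 3.1. Moments of the noise

Theorem 2 and Markov's inequality give an almost exact criterion.

**Corollary 8.** *Assume (4). If*
$$L^{-1}\log F(n,L)\to-\infty\tag{19}$$
*for some $n>|S|$, there is an exact interpolator for which every moment of $\|w(\theta)\|_1$ is bounded in $\theta$. In particular, $T_\sigma$ is bounded.*

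*Conversely, if such an interpolator exists, then (19) holds for every $n<|S|$. If an exact interpolator merely has bounded $T_\sigma$, then $F(n,L)$ decays exponentially in $L$ for every $n<|S|$.*

What matters, then, is whether undersampled regions are rare on the scale of their *diameter*.

Some hypothesis such as (4) is necessary. In the plane, the lattice $a\mathbb Z\times2\mathbb Z$ has arbitrarily high density for small $a$. Yet $\sin(\pi x_2/2)$ vanishes on it, so it admits no exact interpolator for $S=[-\frac12,\frac12]^2$.

An arbitrarily small perturbation removes this obstruction. Displace the lattice points independently, according to any bounded probability density with compact support. The correlation functions are then at most products of one-point densities, so (4) holds. Corollary 8 applies as soon as the lattice density exceeds $|S|$.

### 3.2. Non-uniform density and masks

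Consider the model of Lombardi & Schneider (2003), a Poisson process with density $\rho(\theta)$. We take $\rho$ to be bounded, but it may be discontinuous and may vanish on masks. Put
$$D^-(\rho)=\liminf_{L\to\infty}\ \inf_Q\ L^{-d}\int_Q\rho ,$$
where $Q$ runs over the cubes of side $L$.

If $|S|<n<D^-(\rho)$, the Chernoff bound gives $F(n,L)\le\mathrm e^{-cL^d}$. For $d\ge2$, the bias and the Poisson noise can therefore be removed everywhere, even inside the masks, with bounded $T_\sigma$.

If $D^-(\rho)<n<|S|$, Markov's inequality shows that $F(n,L)$ does not tend to zero. Every exact interpolator then has unbounded $T_\sigma$.

### 3.3. Arbitrary selection

The exceptional event in Theorem 1 does not depend on $X$. The locations may thus be selected by any rule, including one that depends on the field being measured. Define the lower density $D^-(X)$ as above, with $\#(X\cap Q)$ in place of the integral.

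**Corollary 9.** *Let $\xi$ satisfy (4); for example, let it be a Poisson process of any constant density. With probability one, the following holds simultaneously for all compact $S$ and all subsets $X\subset\xi$ with $D^-(X)>|S|$. There are weights supported on $X$ that satisfy (3) at every $\theta$, with*
$$\log\|w(\theta)\|_1\le o\bigl((\log|\theta|)^{1/d}\bigr)\qquad\text{as }|\theta|\to\infty.$$

*Proof.* After enlarging $S$ slightly, we may assume that it is a finite union of rational cubes and that $|S|<n<D^-(X)$ with $n$ rational. There are countably many such choices, so we fix one.

For an integer $A\ge1$, put $\ell(y)=[2dA^{-1}\log(2+|y|)]^{1/d}$. The sum of $\mathrm e^{-AL^d}$ over $j\in\mathbb Z^d$ and integers $L\ge\ell(j)$ is finite. By the Borel–Cantelli lemma, only finitely many of the corresponding cubes are exceptional in Theorem 1, applied to $S_1$.

Since $D^-(X)>n$, the set $X$ is $(n,M)$-filling in all large cubes. Applying Sect. 2.5 to $X$ therefore gives $L_j\le\ell(j)+O(1)$, and hence $\mathcal L(\theta)\le\ell(\theta)+O(1)$. The claim follows from (14), because $A$ is arbitrary. ∎

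### 3.4. Power-law clustering

In the lognormal model of Coles & Jones (1991), $\xi$ is a Poisson process with the random density
$$\rho(x)=\bar\rho\,\exp[g(x)-\zeta(0)/2],$$
where $g$ is a stationary centred Gaussian field with continuous covariance $\zeta$. The two-point correlation function of the locations is $\mathrm e^\zeta-1$. We assume that
$$c(1+|x|)^{-\gamma}\le\zeta(x)\le C(1+|x|)^{-\gamma},\qquad0<\gamma<d.$$

**Theorem 3.** *In this model the following hold, for every $\theta$ and all large $t$.*

*(a) If $\bar\rho<|S|$, there is no exact interpolator.*

*(b) If $\bar\rho>|S|$, there is one with $\mathbb P[\|w(\theta)\|_1>t]\le\exp[-c(\log t)^\gamma]$.*

*(c) Whatever $\bar\rho$ is, every exact interpolator has $\mathbb P[\|w(\theta)\|_2>t]\ge\exp[-C(\log t)^\gamma]$.*

*Consequently, if $\gamma>1$, finite $T_\sigma$ is attainable at every density above $|S|$. If $\gamma<1$, every exact interpolator has $T_\sigma=\infty$, at every density.*

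*Proof.* By stationarity, the rule used at one point can be translated to all others. So (16) holds at each fixed $\theta$, without the supremum.

(a) Take $\bar\rho<n<|S|$. Since $\mathbb E\Sigma_Q$ is a finite constant, Markov's inequality gives $\liminf_{L\to\infty}\mathbb P(\mathcal A_Q)\ge1-\bar\rho/n>0$. By (16), the weights would be infinite with positive probability.

(b) Choose $\lambda$ and $n$ so that $\rho_\lambda=\min(\rho,\lambda)$ has mean greater than $n$, with $n>|S|$. Thinning $\xi$ gives a process with density $\rho_\lambda$, and this process satisfies (4).

We use Gaussian concentration (Ledoux 2001). If $\Phi$ is an $\ell$-Lipschitz function of a Gaussian vector in a Hilbert space with covariance operator $\Gamma$, then
$$\mathbb P[\Phi\le\mathbb E\Phi-a]\le\exp[-a^2/(2\ell^2\|\Gamma\|)].$$
Here $\Phi=L^{-d}\int_Q\rho_\lambda$ is a Lipschitz function of $g\in L^2(Q)$, with $\ell=\lambda L^{-d/2}$. Moreover,
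$$\|\Gamma\|\le\sup_x\int_Q\zeta(x-y)\,\mathrm dy\le CL^{d-\gamma}.$$

Fix $n'$ between $n$ and $\mathbb E\rho_\lambda$. Then $\Phi\ge n'$ except with probability $\mathrm e^{-cL^\gamma}$. Given $\Phi\ge n'$, the count falls below $nL^d$ with probability at most $\mathrm e^{-cL^d}$. So the thinned process has $F(n,L)\le2\mathrm e^{-cL^\gamma}$ for large $L$, and (17) gives the claim.

(c) Fix $0<n<|S|$. Let $G$ be the average of $g$ over $Q$. Its variance $\nu$ is comparable to $L^{-\gamma}$. The regression coefficient $m(x)=\operatorname{Cov}(g(x),G)/\nu$ is non-negative everywhere, and is at least a constant $m_0>0$ on $Q$. We have
$$\mathbb E[\rho(x)\mid G]=\bar\rho\,\exp[m(x)G-m(x)^2\nu/2].$$

Choose $a>0$ with $\bar\rho\,\mathrm e^{-m_0a}\le n/4$. On the event $G\le-a$, this conditional density is at most $n/4$ on $Q$ and at most $\bar\rho$ everywhere. Markov's inequality, applied to $N(Q)$ and to $\Sigma_Q$, gives $\mathbb P(\mathcal A_Q\mid G)\ge1/2$ on that event for large $L$. Hence
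$$\mathbb P(\mathcal A_Q)\ge\tfrac12\mathbb P[G\le-a]\ge\mathrm e^{-CL^\gamma}.\tag{20}$$
Now apply (16) with $L=3c_1^{-1}\log t$. ∎

The classical slopes of the galaxy correlation function are about $0.8$ on the sky and $1.8$ in space (Groth & Peebles 1977). They fall on opposite sides of the transition. The observed power laws extend over a limited range of scales, however, so this is a statement about the idealized model.

### 3.5. Limit of small measurement errors

The transition persists when exactness is not required. Let $S=-S$, and let $f$ be a real stationary centred Gaussian field whose power spectrum is the indicator of $S$. Let the errors be independent Gaussian variables of variance $\sigma^2$, with the field, the errors and $\xi$ mutually independent. Denote by $\mathcal M(\sigma)$ the least mean square error of *any* estimator of $f(\theta)$, linear or not.

**Corollary 10.** *In the model of Sect. 3.4, let $\bar\rho>|S|$ and $\sigma\to0$. If $\gamma>1$, then $\mathcal M(\sigma)=O(\sigma^2)$. If $\gamma<1$, then*
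$$\exp\bigl[-C|\log\sigma|^\gamma\bigr]\le\mathcal M(\sigma)\le\exp\bigl[-c|\log\sigma|^\gamma\bigr],$$
*so that the error decays more slowly than every power of $\sigma$.*

*Proof.* Given $\xi$, real weights $w$ have mean square error
$$\Bigl\|u_\theta-\sum_i w_iu_{\theta_i}\Bigr\|^2+\sigma^2\|w\|_2^2 .\tag{21}$$
The first term vanishes for exact weights, so Theorem 3b settles the case $\gamma>1$. For $\gamma<1$, use those weights when $\|w\|_2\le\sigma^{-1/2}$, and the estimate $0$ otherwise. This gives $\mathcal M\le\sigma+|S|\,\mathbb P[\|w\|_2>\sigma^{-1/2}]$, which is the upper bound.

For the lower bound, note that the problem is Gaussian given $\xi$. The best estimator is therefore a limit of finite linear combinations of the data. By the Cauchy–Schwarz inequality, (21) is at least
$$\frac{|h(\theta)|^2}{\|h\|^2+\sigma^{-2}\sum_i|h(\theta_i)|^2}$$
for every nonzero $h\in H_S$. Apply Lemma 7 with $\mathrm e^{-c_1L}=\sigma^2$. On $\mathcal A_Q$, the conditional error is at least $c_2/2$ on a fraction $c_2$ of $Q$. By stationarity, $\mathcal M\ge\frac12c_2^2\,\mathbb P(\mathcal A_Q)$, and (20) completes the proof. ∎

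## 4. Conclusion

For band-limited fields, the bias and the Poisson noise of an interpolated map can be removed together. Under the bound (4), the price in measurement noise is controlled by counts in cells. The detailed arrangement of the points, and the rule by which they were selected, affect only the constants. For uncorrelated positions on the sky, any lower density above the Nyquist value gives bounded noise. For lognormal clustering the same is true if the correlations decay faster than $1/r$, and it fails at every density if they decay more slowly.

We have not decided the borderline cases in which the density equals $|S|$ or $\gamma=1$. Our constants are also far from optimal: the weights (14) show what the data allow, but are not proposed as a numerical method.

## Appendix A: Analytic estimates

**Proof of Lemma 1.** This is a form of the two-constants theorem. Let $x$ lie in the cube, and put $r=\sqrt d\,R$. The set where $|f|\le\tau$ fills at least a fraction $\beta'=\beta(2\sqrt d)^{-d}$ of the ball of radius $r$ about $x$. By polar coordinates, there is a unit vector $\omega$ such that $h(z)=f(x+z\omega)$ satisfies $|h|\le\tau$ on a set $E\subset[0,r]$ of length at least $\beta'r/d$.

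The function $h$ is entire, of exponential type at most $b_0=2\pi\max_S|k|$, and bounded by one on the real axis. Such functions satisfy the Poisson inequality (Boas 1954, Chap. 6),
$$\log|h(z)|\le b_0|\operatorname{Im}z|+\frac{|\operatorname{Im}z|}{\pi}\int\frac{\log|h(t)|}{|t-z|^2}\,\mathrm dt\qquad(\operatorname{Im}z\ne0).$$
For $z=r\mathrm e^{\mathrm i\varphi}$ and $t\in E$ we have $|t-z|\le2r$. So the right-hand side is at most
$$b_0r+\frac{|\sin\varphi|}{4\pi r}\,|E|\log\tau .$$
Since $\log|h|$ is subharmonic, averaging over $\varphi$ gives $\log|f(x)|\le b_0r+\beta'(2\pi^2d)^{-1}\log\tau$. ∎

**Proof of Lemma 2.** Following Ingham (1934), let
$$\phi(x)=\prod_{l=1}^d\prod_{j\ge1}\operatorname{sinc}^2(a\,j^{-5/4}x_l),$$
with $a>0$ so small that the spectrum lies in $B_{\delta/2}$. At least $c|x|^{4/5}-1$ of the factors are at most $\mathrm e^{-2}$. Hence $\phi(x)\le C\exp(-|x|^{2/3})$.

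Choose $r$ such that $\phi\le1/\mathrm e$ for $|x|\ge r$, and put $m=\lfloor\delta L/r\rfloor$. Then $\phi_L(x)=\phi(x)\,\phi(x/m)^m$ has spectrum in $B_\delta$ and is at most $\mathrm e^{-m}\phi(x)$ for $|x|\ge\delta L$. ∎

**Proof of Lemma 3.** Centre $\Delta$ at the origin, and write $t\Delta$ for its dilate by $t$. Fix a small $\delta>0$. Bernstein's inequality gives $|\nabla\phi_R|\le2\pi\delta$, so $\int\phi_R$ is bounded below independently of $R$.

Let $\chi_t$ be the convolution of the indicator of $t\Delta$ with $\phi_R/\int\phi_R$. It has spectrum in $B_\delta$ and takes values in $[0,1]$. By Lemma 2, for fixed $t$ and large $R$,
$$\chi_t\ge1-\mathrm e^{-cR}\ \text{ on }(t-2\delta)\Delta,\qquad \chi_t(x)\le\frac{\mathrm e^{-cR}}{(1+|x|)^{d+1}}\ \text{ outside }(t+2\delta)\Delta .\tag{A.1}$$

(a) Take $t=1+2\delta$ and $R'=(1+4\delta)R$. For $f\in H_S$, the Fourier transform of $f\chi_t$ is continuous and vanishes outside $S+B_\delta$. This set contains at most $R'^d|S+B_{2\delta}|$ points of the lattice $\mathbb Z^d/R'$, which is at most $nR^d$ if $\delta$ is small.

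Let $V^\perp$ consist of those $f$ for which the transform vanishes at all these points. Then $\dim V\le nR^d$. For $f\in V^\perp$, Poisson summation gives
$$\sum_{j\in\mathbb Z^d}(f\chi_t)(x+R'j)=0 .$$
If $x\in\Delta$, then (A.1) and the bound $|f|\le|S|^{1/2}\|f\|$ yield $|f(x)|\le C\mathrm e^{-cR}\|f\|$. After decreasing $c$, this is the required bound on $\operatorname{dist}(u_x,V)$.

(b) Take $t=1-2\delta$ and $R'=(1-4\delta)R$. Let $V$ consist of the functions $\chi_tp$, where $p=\sum p_ke_k$ and $k$ runs over the points of $\mathbb Z^d/R'$ with $k+B_\delta\subset S$. Then $V\subset H_S$. Since the boundary of $S$ has zero volume, the number of these points lies between $nR^d$ and $CR^d$ if $\delta$ is small.

By (A.1), $\chi_t\ge1/2$ on a full period cube of $p$. Hence
$$\|\chi_tp\|^2\ge\tfrac14R'^d\sum|p_k|^2\ge c\sup|p|^2 .$$
This shows that $\dim V\ge nR^d$ and $K_V\le C\chi_t^2$. The second inequality in (A.1) now gives the claim, after decreasing $c$. ∎
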